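# Forgetting and the Speed of Social Learning from Many Summary Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sequential social learning when agents see the current values of $k$ recursively updated statistics of past actions. In the normal-quadratic model with one agent per stage, we find an exact formula for the information destroyed by each linear update. It bounds learning by how fast the statistics forget the past and, under a regularity condition, gives the exact asymptotic precision. The average actions of any $k$ predetermined groups are worth at most $k(1+4\ln n)$ of the first $n$ signals. A fitted polynomial trend with $k$ coefficients is worth asymptotically $k(k+1)\ln n$. Publishing less can remove the slowdown: two averages that yield $6\ln n$ when both are shown yield the full-information rate $n$ if, after a finite silent period, each agent is shown only one suitably chosen combination of them. With a binary state and symmetric beta-distributed private beliefs, an analogous upper bound covers nonlinear statistics such as counts and moments, and allows discrete actions.

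## 1 Introduction

We ask how much people can learn from a table of statistics about what others have done. Larson [16] showed that one statistic can teach very little. If each agent sees the average of all earlier actions, then $n$ private signals produce precision of order only $\ln n$. He attributes this to the loss of context about who acted when, and leaves open both inference from partial context and the case of discrete actions.

People usually do have partial context. Someone choosing a savings rate may be able to look up the average for each age group, the trend over time, and the dispersion. There is good reason to expect this to help a great deal. The error in Larson's average is dominated by one common factor, the mistakes of the earliest agents, and an observer with two averages that load differently on that factor can cancel it. Logarithmic learning could therefore be a peculiarity of seeing just one number.

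We show that it is not. Agents in our model see a *panel* of $k$ statistics, updated from its previous value and the newest action by $Y_n=A_nY_{n-1}+b_nx_n$. Consider the normal model with one agent per stage and no redundant statistics. Each agent brings one new signal, and the update then destroys exactly

$$(\det A_n)^2\,\frac{\det \operatorname{Var}(Y_{n-1})}{\det \operatorname{Var}(Y_n)}$$

signals' worth of information (Proposition 1). When we multiply over stages, the variances, which carry all the complexity of equilibrium inference, telescope. What remains is the determinant of the updating rule, which measures how fast the panel forgets.

This yields a logarithmic bound for every way of tabulating agents into $k$ predetermined groups (Proposition 2). For regular panels we obtain matching upper and lower bounds (Proposition 3). In particular, slowly renewed pools with distinct turnover have *additive* precision. Averages that would separately be worth $2\ln n$ and $4\ln n$ signals are together worth $6\ln n$.

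One might conclude that such averages contain too little information to support fast learning. That is also false. Suppose an agency keeps only those two averages and, after a finite silent period, publishes a single linear combination of their current values. With suitable weights, fixed in advance and commonly known, learning is at rate $n$ (Proposition 4). Every agent would like to see both averages, but late agents are far better off if no one does.

We then test the scope of the principle. With a binary state and symmetric beta-distributed private beliefs, the upper bound extends to nonlinear statistics and discrete actions. Any $k$ counts, or the first $k$ moments of past beliefs, leave an error probability that is at least an inverse power of $n$ (Proposition 5). In the normal model with large cohorts whose members disagree, additivity survives for constant exit rates (Proposition 6), but the bound for arbitrary groups fails (Proposition 7).

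The literature following Banerjee [4], Bikhchandani, Hirshleifer and Welch [5], and Smith and Sørensen [18] traces failures of learning to coarse actions. Vives [19] obtains slow learning from observation noise. Callander and Hörner [7], Guarino, Harmgart and Huck [11], and Antić and Pei [3] study agents who see counts of binary actions. Our normal model is Larson's, and his rate for one pool is the case $k=1$ of ours. The closest later work is Dasaratha and He [9]. They show that Gaussian agents in symmetric generations networks aggregate at most two signals per generation asymptotically, and at most four when they see the last several generations in full. Huang, Strack and Tamuz [13] bound the speed of learning by long-lived agents. Those bounds concern networks of individually observed actions, whereas ours concern summaries of the whole history.

Several ideas here have precedents. Public information can slow learning in Amador and Weill [1]. Sgroi [17] has early agents act in isolation, as in our silent period. Krishnamurthy and Rojas [14] restore fast learning by artificially reweighting the prior; our agents remain Bayesian. The link between recording new information and erasing old information recalls Landauer [15]. It differs from the finite memory constraint of Hellman and Cover [12], since in our normal model one real number, the last action, would support efficient learning.

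Section 2 sets out the model, and Section 3 finds the speed of learning. Section 4 treats partial disclosure, Section 5 gives the extensions, and Section 6 concludes. Proofs not given in the text are in Section 7.

## 2 The Model

Cohorts of unit measure act at stages $n=1,2,\dots$. Agents have diffuse priors about $\theta\in\mathbb R$, and each chooses one action to minimize its expected squared distance from $\theta$. Agent $i$ of cohort $n$ receives the signal $\theta+\varepsilon_n+\varepsilon_{ni}$. The errors are independent and normal, with mean zero and variances $1-\phi$ and $\phi$, where $\phi\in[0,1)$. As in [16], individual errors average out within a cohort. Write $s_n=\theta+\varepsilon_n$ for the mean signal, $x_n$ for the mean action, and $K=1/(1-\phi)$.

Our baseline is $\phi=0$, which is the standard model with one agent per stage.

**Recursive Panel.** Cohort $n$ observes $Y_{n-1}\in\mathbb R^k$ and nothing else about the past, where $Y_0=0$ and
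$$Y_n=A_nY_{n-1}+b_nx_n .$$
The matrices $A_n$ and vectors $b_n$ are deterministic and common knowledge.

Three examples will recur.

*Pools.* A pool has size $P_1=1$ and $P_n=P_{n-1}+1-d_{n-1}$, where $d_n\in[0,1]$ is the mass of randomly chosen members who exit. Its average action puts weight $1/P_n$ on $x_n$ and the rest on its own previous value. A panel of $k$ pools has $A_n=\operatorname{diag}(1-1/P^j_n)$. Let $R^j_n=\sum_{m\le n}1/P^j_m$.

*Groups.* Fix $k$ sets of stages, possibly overlapping. The panel reports the total action so far in each set, or equivalently the average.

*Trends.* The panel reports the least-squares polynomial of degree $k-1$ through the points $(m,x_m)$, $m\le n$. For $n\ge k$ this is equivalent to $k$ pools with constant exit rates $d^j=1-1/j$, because pool $j$ weights $x_m$ by a polynomial in $m$ of degree $j-1$. We identify the trend with these pools.

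**Def.** If $A_m$ is invertible for $m>n_0$, the panel's *cumulative forgetting* is
$$F_n=\sum_{m=n_0+1}^{n}\ln\frac1{|\det A_m|}.$$

For one pool, $e^{-F_n}$ is the share of the pool that acted by stage $n_0$.

## 3 Equilibrium

All moments are conditional on $\theta$. By induction, $Y_n$ is normal with mean $\theta u_n$, where $u_n=A_nu_{n-1}+b_n$, and with some covariance $\Sigma_n$. Let $z_n$ be the best unbiased estimate of $\theta$ from $Y_n$, and let $\tau_n$ be its precision, with $\tau_n=0$ if $u_n=0$. Thus $\tau_n$ is the value of the panel in private signals, and $\tau_n=u_n^\top\Sigma_n^{-1}u_n$ when $\Sigma_n$ is nonsingular. Optimal behavior gives
$$x_n=\alpha_ns_n+(1-\alpha_n)z_{n-1},\qquad \alpha_n=\frac1{1+\tau_{n-1}}, \tag{1}$$
and $\alpha_n$ is also the expected loss of an agent in cohort $n$.

Each action contains fresh noise. Hence $\Sigma_n$ is nonsingular exactly when the $k$ statistics put linearly independent weights on past actions.

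Since $\operatorname{Cov}(Y_n,z_n)=u_n/\tau_n$, we have $\Sigma_n\succeq u_nu_n^\top/\tau_n$ whenever $\tau_n>0$. We also have
$$\operatorname{Cov}(Y_{n-1},x_n)=\alpha_nu_{n-1},\qquad \operatorname{Var}(x_n)=\alpha_n-\phi\alpha_n^2 . \tag{2}$$
The equation of motion is therefore
$$\Sigma_n-\alpha_nu_nu_n^\top=A_n\left(\Sigma_{n-1}-\alpha_nu_{n-1}u_{n-1}^\top\right)A_n^\top-\phi\alpha_n^2b_nb_n^\top . \tag{3}$$

### 3.1 Benchmarks

Publishing all signals gives $\tau_n=Kn$, and no statistic can do better. For one unbounded pool with convergent exit rates, Larson shows that $\tau_n\sim2R_n$, where $\sim$ means that the ratio tends to one. For the average of all past actions this is $2\ln n$.

### 3.2 The Information Lost in an Update

**Proposition 1** *Let $\phi=0$, and let $\Sigma_{n-1}$ and $\Sigma_n$ be nonsingular. Then*
$$\tau_{n-1}+1-\tau_n=(\det A_n)^2\,\frac{\det\Sigma_{n-1}}{\det\Sigma_n}.$$

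To see why, note that $x_n$ is sufficient for everything agent $n$ knows. Information is lost only because her successor cannot recover $x_n$ from $Y_n$. The amount lost turns out to be
$$\operatorname{Var}(x_n\mid Y_n)\big/\operatorname{Var}(x_n\mid Y_{n-1}).$$
So society makes progress only if an action is easier to reconstruct afterward than it was to predict beforehand. The map from $(Y_{n-1},x_n)$ to $(Y_n,x_n)$ scales volume by $|\det A_n|$. Uncertainty about $x_n$ can therefore fall only if that map contracts volume or the panel itself becomes more dispersed. A panel of averages cannot keep becoming more dispersed.

**Proposition 2** *Let $\phi=0$.*

1. *Suppose each statistic is a convex combination of past actions, $\Sigma_{n_0}$ is nonsingular, and $A_m$ is invertible for $m>n_0$. Then $\tau_n\le 2F_n+O(1)$.*
2. *For every $k$, every choice of $k$ groups, and every $n$, we have $\tau_n\le k(1+4\ln n)$.*
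3. *For every $k\le n$, some choice of $k$ groups gives $\tau_n\ge\frac k2\ln(n/k)$.*

Parts 2 and 3 measure the value of partial context. The best table with $k$ cells is worth on the order of $k\ln n$ signals, for $k$ up to any fixed power of $n$ below one. To aggregate a fixed fraction of society's information, a table needs at least on the order of $n/\ln n$ cells.

### 3.3 The Speed of Learning

Let $\mathbf 1$ be the vector of ones. An exact rate requires the updating rule to settle down and the statistics to remain distinct.

**(Reg)** For large $n$, $u_n=\mathbf 1$, $\Sigma_n$ is nonsingular, and $A_n=I-h_nB_n$. Here $h_n>0$, $\sum h_n=\infty$, $h_n\to h\ge0$, and $B_n\to B$. Every eigenvalue $\lambda$ of $B$ satisfies $2\operatorname{Re}\lambda>h|\lambda|^2$. The vectors $\mathbf 1,B\mathbf 1,\dots,B^{k-1}\mathbf 1$ span $\mathbb R^k$.

The eigenvalue condition says that old data eventually fade. The matrices need not be diagonal, so averages of averages are allowed.

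**Proposition 3** *If $\phi=0$ and (Reg) holds, then*
$$\tau_n\sim\sum_{m\le n}\left(1-(\det A_m)^2\right).$$

**Corollary 1** *Let $\phi=0$. Consider $k$ pools, each eventually of size greater than one. Suppose the ratios $P^1_n/P^j_n$, $j=1,\dots,k$, have distinct, positive, finite limits.*

1. *If the pools are unbounded, then $\tau_n\sim2(R^1_n+\dots+R^k_n)$.*
2. *If $P^j_n\to N_j<\infty$, then $\tau_n/n\to1-\prod_j(1-1/N_j)^2$.*

*In particular, a trend with $k$ coefficients gives $\tau_n\sim k(k+1)\ln n$.*

In the slow case, each pool contributes what it would have contributed alone. This holds even though the pools are built from the same actions, and even if their limiting turnover ratios are very close.

## 4 Publishing Less

Consider an agency that keeps two averages,
$$\bar x_n=\frac1n\sum_{m\le n}x_m,\qquad \tilde x_n=\frac{2}{n(n+1)}\sum_{m\le n}m\,x_m .$$
These are pools with exit rates $0$ and $1/2$. If both are published, then $\tau_n\sim6\ln n$, by Corollary 1 for $\phi=0$ and by Proposition 6 below for $\phi>0$.

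Now let cohort $n+1$ see only
$$y_n=\omega_n\bar x_n+(1-\omega_n)\tilde x_n .$$
The weights are deterministic and common knowledge. Agents follow (1) with $z_n=y_n$ and $\tau_n=1/\operatorname{Var}(y_n)$.

**Proposition 4** *For every $\phi\in[0,1)$ there are a stage $N_0$, real weights $\omega_n$, and a constant $c_0>0$ with the following property. If the agency publishes nothing before stage $N_0$ and publishes $y_n$ from then on, then $\tau_n\ge c_0n$ for all $n\ge N_0$.*

The policy repeats three phases over geometrically growing intervals.

1. The agency publishes a combination that drives the two averages almost together.
2. It publishes only $\bar x_n$. The hidden gap between the averages now collects agents' small responses to their own signals. Because the gap started near zero and no one reacts to it, it becomes an accurate measure of the error in $\bar x_n$.
3. It publishes the corrected estimate until both averages have absorbed the correction.

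The published sequence is not recursive across changes of phase, so the bounds of Section 3 do not apply. The silent period only starts the construction. With $\phi=0$, publishing both averages after that period still gives $6\ln n$, because the proof of Proposition 3 uses only late stages. Proposition 4 is a statement about rates: our constant $c_0$ is small, and the weights are unbounded.

**Remark 1** *Suppose the agency keeps only $\bar x_n$. At each stage it publishes nothing, or $\bar x_n$ plus independent normal noise of a predetermined variance, possibly zero. Then $\sum\alpha_n/n=\infty$, so losses cannot fall at a polynomial rate.*

**Proof.** The weight of $\varepsilon_1$ in $\bar x_n$ is $\prod_{m=2}^n(1-\alpha_m/m)$. If the sum were finite, this weight would stay away from zero. So would $\operatorname{Var}(\bar x_n)$ and hence $\alpha_n$, a contradiction. ■

## 5 Extensions

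### 5.1 Nonlinear Statistics and Discrete Actions

In this subsection $\theta\in\{0,1\}$, the states are equally likely, and there is one agent per stage. Fix $a>0$. Signals are conditionally independent, with law Beta$(a+1,a)$ in state 1 and Beta$(a,a+1)$ in state 0. A signal then equals the private belief it induces. The case $a=1$ is the familiar example of uniformly distributed private beliefs.

Agent $n$ forms her posterior from $Y_{n-1}$ and her signal. Her action $x_n$ is any measurable function of the date, that posterior, and a private type that is independent of everything else. This covers optimal choice from discrete or continuous menus, with ties broken by type. The panel starts at $Y_0=0$ and follows
$$Y_n=A_nY_{n-1}+\Phi_n(x_n),$$
where each $\Phi_n$ is an arbitrary measurable function into $\mathbb R^k$.

We measure learning by the affinity $H_n=\int\sqrt{p_0p_1}$, where $p_\theta$ is the density of $Y_n$ in state $\theta$. If signals were public, $H_n$ would fall exponentially in $n$.

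**Proposition 5** *In the model with beta signals:*

1. *Suppose $A_m=I$ and $\Phi_m$ has integer coordinates for all $m$. If $Y_n$ takes at most $M_n$ values, then $H_n\ge M_n^{-1/(2a)}$.*
2. *Suppose the $Y_n$ lie in a fixed bounded set, $Y_{n_0}$ has a Lebesgue density, and $A_m$ is invertible for $m>n_0$. Then $H_n\ge c\,e^{-F_n/(2a)}$ for some $c>0$ and all $n\ge n_0$.*

*In particular, suppose the panel consists of $k$ counts of past actions, or of the first $k$ sample moments of past posterior beliefs. Then agent $n$'s best guess of $\theta$ is wrong with probability at least $c'n^{-k/a}$, for some $c'>0$.*

The constant agrees with the normal model when signals are weak. One signal has affinity $\Gamma(a+\frac12)^2/(a\Gamma(a)^2)$, whose logarithm is asymptotic to $-1/(4a)$ as $a\to\infty$. For large $a$, part 2 thus allows about $2F_n$ signals' worth of information.

### 5.2 Disagreement Within Cohorts

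Return to the normal model and allow $\phi>0$.

**Proposition 6** *Let $\phi\in[0,1)$. For $k$ pools with distinct constant exit rates $d^j\in[0,1)$,*
$$\tau_n\sim2\sum_{j=1}^k\frac{\ln n}{1-d^j}.$$

Some restriction on the weights is now necessary.

**Proposition 7** *Let $\phi>0$. Take three groups: the first cohort, the even cohorts, and the remaining odd cohorts. Then $\sum_{n\ge2}\alpha_n^2\le(1-\phi)/(4\phi)$. Hence the average loss of the first $n$ cohorts is $O(n^{-1/2})$.*

**Proof.** The panel reveals $T_n=x_1-2x_2+2x_3-\dots\pm2x_n$, whose mean is $\pm\theta$. By (3), $\operatorname{Var}(T_n)=\operatorname{Var}(T_{n-1})-4\phi\alpha_n^2$. Since $\operatorname{Var}(T_1)=1-\phi$ and variances are nonnegative, the first claim follows. The second follows by Cauchy–Schwarz. ■

Individual errors, which do not affect the rate of learning from one pool, can thus turn a logarithmic rate into a polynomial one.

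## 6 Concluding Remarks

Larson's link between learning and the exit of old actions is the one-dimensional case of an exact accounting identity. With normal signals and one agent per stage, no fixed number of group averages or trend coefficients escapes the logarithm. Yet two such statistics hold enough information for rate $n$, provided that part of what they record is kept from the agents whose actions feed them.

Some questions remain. We do not treat random samples of individual actions. Our nonlinear bound uses the beta family in an essential way, and we have not shown that it is attained. We also do not know the fastest rate that partial disclosure can achieve with bounded weights.

## References

[1] M. Amador and P.-O. Weill. Learning from private and public observations of others' actions. *Journal of Economic Theory*, 147:910–940, 2012.

[2] T. Ando. Totally positive matrices. *Linear Algebra and its Applications*, 90:165–219, 1987.

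[3] N. Antić and H. Pei. Informative imitation. arXiv:2610.25539, 2026.

[4] A. Banerjee. A simple model of herd behavior. *Quarterly Journal of Economics*, 107:797–817, 1992.

[5] S. Bikhchandani, D. Hirshleifer, and I. Welch. A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*, 100:992–1026, 1992.

[6] W. Blaschke. *Vorlesungen über Differentialgeometrie II*. Springer, 1923.

[7] S. Callander and J. Hörner. The wisdom of the minority. *Journal of Economic Theory*, 144:1421–1439, 2009.

[8] C. Cryer. Some properties of totally positive matrices. *Linear Algebra and its Applications*, 15:1–25, 1976.

[9] K. Dasaratha and K. He. Aggregative efficiency of Bayesian learning in networks. arXiv:1911.10116, version of October 2026.

[10] E. Eyster and M. Rabin. Extensive imitation is irrational and harmful. *Quarterly Journal of Economics*, 129:1861–1898, 2014.

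[11] A. Guarino, H. Harmgart, and S. Huck. Aggregate information cascades. *Games and Economic Behavior*, 73:167–185, 2011.

[12] M. Hellman and T. Cover. Learning with finite memory. *Annals of Mathematical Statistics*, 41:765–782, 1970.

[13] W. Huang, P. Strack, and O. Tamuz. Learning in repeated interactions on networks. *Econometrica*, 92:1–27, 2024.

[14] V. Krishnamurthy and C. Rojas. Slow convergence of interacting Kalman filters in word-of-mouth social learning. arXiv:2410.08447, 2024.

[15] R. Landauer. Irreversibility and heat generation in the computing process. *IBM Journal of Research and Development*, 5:183–191, 1961.

[16] N. Larson. Inertia in social learning from a summary statistic. MPRA Paper 32143, 2011. Revised version in *Journal of Economic Theory*, 159:596–626, 2015.

[17] D. Sgroi. Optimizing information in the herd: guinea pigs, profits, and welfare. *Games and Economic Behavior*, 39:137–166, 2002.

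[18] L. Smith and P. Sørensen. Pathological outcomes of observational learning. *Econometrica*, 68:371–398, 2000.

[19] X. Vives. How fast do rational agents learn? *Review of Economic Studies*, 60:329–347, 1993.

## 7 Proofs

The following lemma is used for Propositions 1, 2 and 6.

**Lemma 1** *Let $\phi\in[0,1)$, and let $\Sigma_{n-1}$ and $A_n$ be invertible. Write $J=\Sigma_{n-1}^{-1}$, $u=u_{n-1}$, $f=A_n^{-1}b_n$, and*
$$\beta_n=\alpha_nu^\top Jf,\qquad \eta_n=\alpha_n^2f^\top Jf,\qquad \Delta_n=(1+\beta_n)^2+\eta_n/K .$$
*Then $\Delta_n>0$, and*
$$\det\Sigma_n=(\det A_n)^2\Delta_n\det\Sigma_{n-1},\qquad \tau_n-\tau_{n-1}=K\left(1-\frac{(1+\phi\beta_n)^2}{\Delta_n}\right).$$

**Proof.** Write $\alpha=\alpha_n$. The vector $(Y_{n-1},x_n)$ has mean $\theta\mu$, where $\mu=(u,1)$. Let $\Omega$ be its covariance. By (1), $s_n=x_n/\alpha-u^\top JY_{n-1}$, and $s_n$ is independent of $Y_{n-1}$. Hence $\det\Omega=\alpha^2\det\Sigma_{n-1}/K$, and $\Omega^{-1}$ is the matrix of the quadratic form
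$$(y,x)\mapsto y^\top Jy+K\left(x/\alpha-u^\top Jy\right)^2. \tag{4}$$

The map $(Y_{n-1},x_n)\mapsto(Y_n,x_n)$ has determinant $\det A_n$. It sends $\xi=(-f,1)$ to the last coordinate vector. The Schur complement formulas for deleting that coordinate give
$$\det\Sigma_n=(\det A_n)^2\det\Omega\;\xi^\top\Omega^{-1}\xi,\qquad \tau_n=\mu^\top\Omega^{-1}\mu-\frac{(\mu^\top\Omega^{-1}\xi)^2}{\xi^\top\Omega^{-1}\xi}.$$
Using (4) and $1/\alpha=1+\tau_{n-1}$,
$$\mu^\top\Omega^{-1}\mu=\tau_{n-1}+K,\qquad \mu^\top\Omega^{-1}\xi=\frac{K(1+\phi\beta_n)}{\alpha},\qquad \xi^\top\Omega^{-1}\xi=\frac{K\Delta_n}{\alpha^2}>0 .$$
Substitution completes the proof. ■

### Proposition 1

For invertible $A_n$, set $\phi=0$ and $K=1$ in Lemma 1. For singular $A_n$, hold $b_n$ and the past fixed and approximate $A_n$ by invertible matrices. Both sides of the identity are continuous wherever $\Sigma_n$ is nonsingular. ■

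### Proposition 2

**Part 1.** By Lemma 1, every $\Sigma_m$ with $m\ge n_0$ is nonsingular. Since $1-t\le-\ln t$, Proposition 1 gives
$$\tau_m-\tau_{m-1}\le2\ln\frac1{|\det A_m|}+\ln\det\Sigma_m-\ln\det\Sigma_{m-1}. \tag{5}$$
Every action has variance at most one, and so does every convex combination of actions. Hadamard's inequality gives $\det\Sigma_n\le1$. Now sum (5).

**Part 2.** Write $Y_n=\sum_{m\le n}f_mx_m$ with $f_m\in\{0,1\}^k$. The range of $\Sigma_m$ is $V_m=\operatorname{span}(f_1,\dots,f_m)$. Let $D_m$ be the product of its nonzero eigenvalues, an empty product being one. There are two kinds of stage.

If $f_m\in V_{m-1}$, apply (5) in an orthonormal basis of $V_m$, with $A_m=I$. This gives $\tau_m-\tau_{m-1}\le\ln(D_m/D_{m-1})$. (Both sides vanish if $V_m=\{0\}$.)

If $f_m$ is at distance $\delta_m>0$ from $V_{m-1}$, then $Y_m$ reveals $(Y_{m-1},x_m)$. In this case $\tau_m-\tau_{m-1}=1$ and $D_m=D_{m-1}\alpha_m^2\delta_m^2$.

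Let $r\le k$ be the number of stages of the second kind up to $n$. We may assume $r\ge1$. The product of their $\delta_m^2$ is the Gram determinant of independent integer vectors, so it is at least one. Also $\alpha_m\ge1/n$, and $D_n\le(\operatorname{tr}\Sigma_n/r)^r\le(kn^2/r)^r$. Summing over stages,
$$\tau_n\le r+2r\ln n+\ln D_n\le r\left(1+\ln\frac kr\right)+4r\ln n\le k(1+4\ln n).$$

**Part 3.** Use $k$ consecutive blocks of length $\lfloor n/k\rfloor$. The first action in a block has precision at least one more than the previous block's average (at least one, in the first block).

Suppose the current block's average has variance $\kappa\le1$ just before its $j$th member acts, where $j\ge2$. Her loss is $\alpha\le\kappa/(1+\kappa)$. By (2), the new variance is
$$\alpha+(1-1/j)^2(\kappa-\alpha)\le\kappa-\frac{\kappa^2}{2j}.$$
So the precision of the average rises by at least $1/(2j)$. Each block therefore adds at least $\frac12\sum_{j\le n/k}1/j\ge\frac12\ln(n/k)$. ■

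### Proposition 3

**Step 1: The constant.** This step uses standard facts about Lyapunov equations. Define the mutually adjoint maps
$$\mathcal L(Q)=B^\top Q+QB-hB^\top QB,\qquad \mathcal L^*(W)=BW+WB^\top-hBWB^\top .$$
Put $A=I-hB$. By the eigenvalue condition, $\mathcal L$ is invertible, with
$$\mathcal L^{-1}(Z)=h\sum_{i\ge0}(A^\top)^iZA^i\quad(h>0),\qquad \mathcal L^{-1}(Z)=\int_0^\infty e^{-tB^\top}Ze^{-tB}\,dt\quad(h=0).$$
The transposed formulas invert $\mathcal L^*$. Let $W$ solve $\mathcal L^*(W)=\mathbf 1\mathbf 1^\top$. It is positive definite by the spanning condition. Set $\gamma^*=\mathbf 1^\top W^{-1}\mathbf 1>0$.

If $h>0$, taking determinants in $AWA^\top=W-h\mathbf 1\mathbf 1^\top$ gives $(\det A)^2=1-h\gamma^*$. If $h=0$, multiplying $\mathcal L^*(W)=\mathbf 1\mathbf 1^\top$ by $W^{-1}$ and taking traces gives $\gamma^*=2\operatorname{tr}B$. In both cases $(1-(\det A_n)^2)/h_n\to\gamma^*$. It therefore suffices to show that $\tau_n/t_n\to\gamma^*$, where $t_n$ is the partial sum of the $h_m$.

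**Step 2: The lower bound.** This step is valid for every $\phi\in[0,1)$. Fix $\gamma\in(0,\gamma^*)$. Let $w=W^{-1}\mathbf 1$, $Z=ww^\top+\epsilon I$, and $Q=\mathcal L^{-1}(Z)\succ0$. Then
$$\mathbf 1^\top Z\mathbf 1=(\gamma^*)^2+\epsilon k,\qquad \mathbf 1^\top Q\mathbf 1=\operatorname{tr}(ZW)=\gamma^*+\epsilon\operatorname{tr}W .$$
Choose $\epsilon>0$ so that the ratio of these exceeds $\gamma$. Rescale $Q$ and $Z$ together so that $\mathbf 1^\top Q\mathbf 1=1$.

The matrices $Z_n=(Q-A_n^\top QA_n)/h_n$ converge to $Z$. So for some $\delta>0$ and all large $n$, we have $Z_n\succeq\delta Q$ and $\mathbf 1^\top Z_n\mathbf 1\ge\gamma$.

Let $U_n=\operatorname{tr}(Q\Sigma_n)$ and $\kappa=1/\tau_{n-1}$. Decompose
$$\Sigma_{n-1}-\alpha_n\mathbf 1\mathbf 1^\top=\left(\Sigma_{n-1}-\kappa\mathbf 1\mathbf 1^\top\right)+\frac{\kappa^2}{1+\kappa}\mathbf 1\mathbf 1^\top .$$
The first term on the right is positive semidefinite, so $\kappa\le U_{n-1}$. Multiplying (3) by $Q$ and taking traces gives
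$$U_n\le U_{n-1}-h_n\left[\delta(U_{n-1}-\kappa)+\frac{\gamma\kappa^2}{1+\kappa}\right].$$

The bracket is positive, and it stays away from zero as long as $U_{n-1}$ does. Since $\sum h_n=\infty$, it follows that $U_n\to0$. Once $2\gamma U_{n-1}\le\delta$, the bracket is decreasing in $\kappa$ on $[0,U_{n-1}]$, so it is at least $\gamma U_{n-1}^2/(1+U_{n-1})$. Hence
$$\frac1{U_n}-\frac1{U_{n-1}}\ge\frac{U_{n-1}-U_n}{U_{n-1}^2}\ge\frac{\gamma h_n}{1+U_{n-1}}.$$
Since $\tau_n\ge1/U_n$ and $\gamma$ was arbitrary, $\liminf\tau_n/t_n\ge\gamma^*$.

**Step 3: The upper bound.** By Step 2, $\det\Sigma_n$ is bounded above. If $h=0$, then $2\ln(1/|\det A_m|)\sim\gamma^*h_m$, and summing (5) gives the result.

If $h>0$, let $\ell_m=\tau_{m-1}+1-\tau_m\ge0$. We need the average of the $\ell_m$ to have lower limit at least $(\det A)^2$. This is trivial if $\det A=0$. Otherwise, for large fixed $n_1$, Proposition 1 gives a constant $c>0$ with
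$$\prod_{m=n_1}^n\ell_m\ge c\prod_{m=n_1}^n(\det A_m)^2 .$$
The inequality of arithmetic and geometric means gives the required lower limit. Thus $\limsup\tau_n/n\le1-(\det A)^2=h\gamma^*$. ■

### Corollary 1

Take $h_n=1/P^1_n$, which is nonincreasing and at least $1/n$. Then $B$ is diagonal, with the distinct positive limits $a_j$ of $P^1_n/P^j_n$ as entries. The eigenvalue condition holds because $ha_j\le1$. The spanning condition is the nonvanishing of a Vandermonde determinant.

For nonsingularity, fix a large $n_0$. For $n_0\le m\le n$, the total weight of pool $j$ on actions up to $m$ is proportional to $\prod_{n_0<i\le m}(1-1/P^j_i)^{-1}$. The ratio of any two of these sequences tends to zero or infinity. They are therefore linearly independent, and $\Sigma_n$ is nonsingular for large $n$.

Proposition 3 now applies. For the trend, $R^j_n\sim j\ln n$. ■

### Proposition 4

Write $\|\cdot\|$ for standard deviation and $\kappa_n=\|y_n\|^2$. By (2), $\|x_{n+1}\|^2\le\kappa_n$. Define
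$$D_n=\sum_{m\le n}(2m-1-n)x_m=n(n+1)(\tilde x_n-\bar x_n),$$
and, for real $c\ne n$,
$$y_n(c)=\bar x_n+\frac{D_n}{n(n-c)}=\frac{\sum_{m\le n}(2m-1-c)x_m}{n(n-c)} .$$
Each $y_n(c)$ is an admissible combination of the two averages.

Suppose the same $c$ is used at stages $n-1$ and $n$. Then $y_n=Ay_{n-1}+(1-A)x_n$, with
$$A=\frac{(n-1)(n-1-c)}{n(n-c)} .$$
Equation (3) with $k=1$ gives $\kappa_n\le\kappa_{n-1}+(A^2-1)\kappa_{n-1}^2/(1+\kappa_{n-1})$. Hence
$$1/\kappa_n\ge1/\kappa_{n-1}-\max(A^2-1,0). \tag{6}$$

The first $N_0$ cohorts act on their own signals. So any combination of $x_1,\dots,x_n$ with coefficients in $[-1,1]$ has standard deviation at most
$$E_n=\sqrt{N_0}+\sum_{N_0<m\le n}\|x_m\| .$$

Put $\Lambda=150$. Cycles begin at the stages $N=100^iN_0$, $i\ge0$. Assume that $E_N\le\Lambda\sqrt N$, which is true for $N=N_0$. We show that it holds again at $100N$, provided $N_0$ is large enough in terms of $K$.

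**Phase 1: $N\le n<2N$.** Publish $y_n(2N)$. At $n=N$ its weights lie in $[0,2/N]$, so $\kappa_N\le4\Lambda^2/N$. At later stages of the phase, $0<A\le1+1/(2N-n)$, so $A^2-1\le3/(2N-n)$. By (6),
$$1/\kappa_n\ge\frac N{4\Lambda^2}-3(1+\ln N)\ge\frac N{9\Lambda^2}.$$
Thus $E_{2N}\le4\Lambda\sqrt N$.

Write $M=2N$. The definitions give
$$D_M=(M-1)(x_M-y_{M-1})=(M-1)\alpha_M(s_M-y_{M-1}).$$
Therefore $\|D_M\|\le M\kappa_{M-1}\le18\Lambda^2$.

**Phase 2: $M\le n<2M$.** Publish $y_n(0)=\bar x_n$. We have $\kappa_M\le(E_M/M)^2\le4\Lambda^2/N$, and by (6) $\kappa_n$ does not rise during the phase. Hence $E_{4N}\le8\Lambda\sqrt N$.

Let $e_n=\bar x_n-\theta$. For $M<n\le2M$,
$$e_n=\left(1-\frac{\alpha_n}n\right)e_{n-1}+\frac{\alpha_n}n\varepsilon_n,\qquad D_n=D_{n-1}+(n-1)\alpha_n(\varepsilon_n-e_{n-1}). \tag{7}$$
The first equation implies $\|e_n\|\ge(M/n)\|e_M\|$. So on this range $\bar\alpha/4\le\alpha_n\le\bar\alpha$, where $\bar\alpha=\alpha_{M+1}$. The full-information benchmark gives $\bar\alpha\ge1/(1+KM)$.

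Define $L_n\ge0$ by $L_M=0$ and
$$L_n-L_{n-1}=\alpha_n\left(n-1+L_n/n\right).$$
Since $\alpha_n\le1$, we have $L_n/n\le L_{n-1}/(n-1)+1$, and so $L_n/n\le M$. Each increment of $L_n$ thus lies in $[\bar\alpha M/4,\,3\bar\alpha M]$. Writing $L=L_{2M}$, we get
$$M/(8K)\le\bar\alpha M^2/4\le L\le2M^2 .$$

By (7), $D_n+L_ne_n$ changes by exactly $(L_n-L_{n-1})\varepsilon_n$ at stage $n$. So the estimate $y^*=\bar x_{2M}+D_{2M}/L$ satisfies
$$y^*-\theta=\frac1L\left(D_M+\sum_{n=M+1}^{2M}(L_n-L_{n-1})\varepsilon_n\right).$$
The terms are independent. For large $N_0$ it follows that
$$\|y^*\|^2\le\frac{(18\Lambda^2)^2}{L^2}+\frac{3\bar\alpha M}{L}\le O(N^{-2})+\frac6N\le\frac9N .$$

**Phase 3: $4N\le n<100N$.** Publish $y_n(c)$ with $c=2M-L/(2M)\in[M,2M)$. Then $y_{2M}(c)=y^*$, and $0<A<1$ at later stages. By (6), $\kappa_n\le9/N$ throughout. Consequently
$$E_{100N}\le(8\Lambda+288)\sqrt N\le\Lambda\sqrt{100N}.$$

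This closes the induction. In all three phases, $n\kappa_n\le18\Lambda^2$. ■

### Proposition 5

Put $\gamma=2a/(2a+1)$, so that $\gamma/(1-\gamma)=2a$. Let $\nu$ be the measure $do/o$ on odds $o\in(0,\infty)$.

**Step 1: An inequality.** Suppose $q\ge0$, with $\int q\,d\nu=p_0$ and $\int oq\,d\nu=p_1$ both positive and finite. Hölder's inequality gives
$$\int(q\sqrt o)^\gamma d\nu\le\left[\int q\,(p_1+op_0)\,d\nu\right]^\gamma\left[\int\frac{o^a}{(p_1+op_0)^{2a}}\,d\nu\right]^{1-\gamma}=c_a(p_0p_1)^{\gamma/2}. \tag{8}$$
Here the brackets equal $2p_0p_1$ and $\mathrm B(a,a)(p_0p_1)^{-a}$, where $\mathrm B$ is the beta function, so $c_a$ depends only on $a$. Equality holds when $q$ is proportional to $o^a/(p_1+op_0)^{2a+1}$. For $a=1$, (8) is the classical fact that a parabola maximizes affine length among convex arcs in a given triangle [6].

**Step 2: One update.** Let $dy$ be counting measure on $\mathbb Z^k$ in part 1, and Lebesgue measure in part 2. Define $Z_n=\int(p_0p_1)^{\gamma/2}dy$, using the densities of $Y_n$. The laws of $Y_n$ in the two states are mutually absolutely continuous, because the laws of the signals are.

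Let $p_0,p_1$ be the densities of $Y_{n-1}$. In state 0, the likelihood ratio $r$ of a private signal has $\nu$-density $Cr^a/(1+r)^{2a+1}$. Agent $n$'s posterior odds are $o=rp_1(y)/p_0(y)$. So in state 0, $(Y_{n-1},o)$ has density
$$q(y,o)=C\,\frac{(p_0p_1)^{a+1}o^a}{(p_1+op_0)^{2a+1}}$$
with respect to $dy\,d\nu$, taken to be zero where $p_0=p_1=0$. In state 1 its density is $oq$. This is the equality case of (8), so
$$\iint(q\sqrt o)^\gamma\,d\nu\,dy=c_aZ_{n-1}.$$

The agent's contribution to the panel is a function $\psi(o,t)$ of her odds and her type. Hence $(Y_n,o)$ has state 0 density
$$q'(y,o)=|\det A_n|^{-1}\,\mathbb E_t\,q\!\left(A_n^{-1}(y-\psi(o,t)),\,o\right),$$
and state 1 density $oq'$. In particular, $Y_n$ has a density. Jensen's inequality over $t$, followed by a change of variable in $y$ for each $(o,t)$, gives
$$\iint(q'\sqrt o)^\gamma\,d\nu\,dy\ge|\det A_n|^{1-\gamma}c_aZ_{n-1}.$$
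By (8), the left side is at most $c_aZ_n$. Therefore
$$Z_n\ge|\det A_n|^{1-\gamma}Z_{n-1}.$$

**Step 3: Conclusion.** If $Y_n$ lies in a set of measure $V$, Hölder's inequality gives $Z_n\le H_n^\gamma V^{1-\gamma}$. In part 1, $Z_n\ge Z_0=1$ and $V=M_n$. In part 2, $Z_n\ge e^{-(1-\gamma)F_n}Z_{n_0}$ with $Z_{n_0}>0$, and $V$ is fixed. Both bounds follow.

For counts, $M_n\le(n+1)^k$. For moments, $A_n=(1-1/n)I$, so $F_n=k\ln n+O(1)$. Moreover $Y_k$ has a density, since the first $k$ beliefs have a joint density and the map to their power sums has nonzero Jacobian almost everywhere.

Finally, an experiment with affinity $H$ has error probability $\frac12\int\min(p_0,p_1)\ge H^2/4$, by Cauchy–Schwarz. The affinity of agent $n$'s information is $H_{n-1}$ times that of one signal. ■

### Proposition 6

The pools satisfy (Reg), as in Corollary 1. The lower bound is then Step 2 of Proposition 3. We prove the upper bound.

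Let $a_j=1/(1-d^j)$, labelled in increasing order. Rescale the statistics so that $Y_n=\sum_{m\le n}f_mx_m$ and $A_n=I$, with
$$f^j_m=\frac{\Gamma(m+a_j-1)}{\Gamma(m)\Gamma(a_j)},\qquad u^j_n=\frac{\Gamma(n+a_j)}{\Gamma(n)\Gamma(a_j+1)} .$$
Since $\Gamma(m+a-1)=\int_0^\infty t^{m-1}t^{a-1}e^{-t}dt$, the integral form of the Cauchy–Binet formula and the positivity of generalized Vandermonde determinants give
$$\det[f_{m_1},\dots,f_{m_k}]>0\quad\text{for } m_1<\dots<m_k. \tag{9}$$

Call a matrix TN if all its minors are nonnegative. We use three standard facts [2, 8].

- Products of TN matrices are TN.
- A positive definite tridiagonal matrix with nonpositive off-diagonal entries has a TN inverse.
- Every square TN matrix is a product $LU$ of a lower and an upper triangular TN matrix.

**Lemma 2** *For $n\ge k$, the Gram matrix $G_n$ of $(u_n,f_{n+1},f_{n+2},\dots)$ in the inner product $\Sigma_n^{-1}$ is TN. In particular, $\beta_{n+1}\ge0$.*

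**Proof.** The case $k=1$ is immediate, so let $k\ge2$. All statements are read for finite truncations.

*The case $n=k$.* By (9), each of the first $k$ cohorts can recover all earlier actions. So (2) gives $\operatorname{Cov}(x_i,x_j)=\alpha_{\max(i,j)}-\phi\alpha_i^2\,1_{\{i=j\}}$ for $i,j\le k$.

Define $(Sz)_i=(-1)^{i-1}z_{k+1-i}$ and $(Tz)_i=z_i+z_{i-1}$, with $z_0=0$. (The alternating signs, here and in Proposition 7, echo the anti-imitation of Eyster and Rabin [10].) The vector $TS(x_1,\dots,x_k)^\top$ consists of $x_k$ and signed successive differences of actions. Its covariance $C$ is a diagonal matrix minus $\phi\,T\operatorname{diag}(\alpha_k^2,\dots,\alpha_1^2)T^\top$. Thus $C$ is tridiagonal with nonpositive off-diagonal entries, and $C^{-1}$ is TN.

With $\Psi=[f_1,\dots,f_k]$, we have $G_k=X^\top C^{-1}X$, where
$$X=TS\Psi^{-1}[u_k,f_{k+1},\dots].$$
By Laplace expansion, every minor of $S\Psi^{-1}[f_{k+1},\dots]$ is a determinant of the form (9) divided by $\det\Psi$. This matrix is therefore TN, as is $T$. The first column of $X$ is $TS\mathbf 1=(1,0,\dots,0)^\top$, and prefixing this column preserves TN. Hence $X$ and $G_k$ are TN.

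*From $n-1$ to $n$.* By (9), the first $k$ vectors defining $G_{n-1}$ are independent. Gram–Schmidt coordinates give $G_{n-1}=R^\top R$, where $R$ has $k$ rows and is upper triangular with positive diagonal. In a TN factorization $G_{n-1}=LU$, the first $k$ rows of $U$ are positive multiples of those of $R$, by uniqueness of triangular factorization for the leading block. So $R$ is TN.

In these coordinates, $u_{n-1}=(p,0,\dots,0)$ and $f_n=(q,r,0,\dots,0)$, with $p,r>0$ and $q\ge0$. By (4), the new squared norm $z^\top\Sigma_n^{-1}z$ is
$$\min_x\left\{(z_1-qx)^2+(z_2-rx)^2+K\left((1+p^2+pq)x-pz_1\right)^2\right\}+\sum_{i\ge3}z_i^2 .$$

Take $z=u_n=(p+q,r,0,\dots,0)$. The derivative of the minimand at $x=1$ is $2K(1+p^2+pq)-2pq>0$, so the minimizer satisfies $x^*<1$. By the envelope theorem, the new inner product of $u_n$ with the second basis vector is $r(1-x^*)>0$.

Put $\zeta=z_2-rz_1/(p+q)$. It follows that the new inner product has orthonormal coordinates
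$$(c_1z_1+c_2\zeta,\ c_3\zeta,\ z_3,\dots,z_k),\qquad c_1,c_2,c_3>0 .$$
The matrix of $(u_n,f_{n+1},\dots)$ in these coordinates is obtained from $R$ by three operations.

1. Replace the first two columns by their sum.
2. Replace row 2 by $\zeta$.
3. Rescale the first two rows, and add a positive multiple of row 2 to row 1.

The first and third are multiplications by TN matrices. The second is Whitney's reduction, and it also preserves TN. Indeed, it changes only minors that contain row 2 but not row 1. Such a minor is zero if it contains column 1. Otherwise it equals $1/(p+q)$ times the unchanged minor obtained by adding row 1 and column 1. Hence $G_n$ is TN. ■

We now finish the proof. For $n>k$ we have $\beta_n\ge0$, so Lemma 1 gives $\tau_n\ge\tau_{n-1}$. Put $\rho=\beta_n/(1+\beta_n)$. Then
$$\frac{(1+\phi\beta_n)^2}{\Delta_n}\ge\left(1-\frac\rho K\right)^2\left(1-\frac{\eta_n}K\right)\ge1-\frac{2\rho+\eta_n}{K}.$$
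Since $2\rho\le2\ln(1+\beta_n)\le\ln\Delta_n$, we obtain
$$\tau_n-\tau_{n-1}\le\ln\det\Sigma_n-\ln\det\Sigma_{n-1}+\eta_n. \tag{10}$$

It remains to bound $\eta_n$. Let $\Xi_m=\Sigma_m-\alpha_{m+1}u_mu_m^\top$. Because $1/\tau_m-\alpha_{m+1}\ge\alpha_{m+1}^2$, we have $\Xi_m\succeq\alpha_{m+1}^2u_mu_m^\top$. For $i>k$, equation (3) and $\alpha_{i+1}\le\alpha_i$ give $\Xi_i\succeq\Xi_{i-1}-\alpha_i^2f_if_i^\top$. So for $k\le m\le n$,
$$\Sigma_n\succeq\alpha_{m+1}^2\left(u_mu_m^\top-\sum_{m<i\le n}f_if_i^\top\right). \tag{11}$$

Uniformly for $n/2\le m\le n+1$, we have $u^j_m/u^j_n-(m/n)^{a_j}\to0$ and $f^j_m=O(u^j_n/n)$. The functions $t^{a_j}$ are linearly independent on $[1/2,1]$. Hence there is a constant $C_1$ such that, for all large $n$ and all $w\in\mathbb R^k$,
$$\max_{n/2\le i\le n+1}|w^\top f_i|\le\frac{C_1}n\max_{n/2\le m\le n}|w^\top u_m| .$$
Apply (11) at the maximizing $m$. For large $n\ge2C_1^2$,
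$$w^\top\Sigma_nw\ge\tfrac12\alpha_{n+1}^2(w^\top u_m)^2\ge\frac{n^2}{2C_1^2}\,\alpha_{n+1}^2(w^\top f_{n+1})^2 .$$
As $w$ is arbitrary, $\eta_{n+1}\le2C_1^2/n^2$, which is summable. Summing (10) and using Hadamard's inequality,
$$\tau_n\le O(1)+2\sum_j\ln u^j_n=2\sum_ja_j\ln n+O(1).\qquad\blacksquare$$
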